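# Worst-Case Noise Amplification in Data-Driven Prediction as a Function of the Past Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral predictors infer the state of a linear system from its last $\ell$ inputs and outputs. If each measured output has an error of at most $\delta$ and the state is unrestricted, even an exact model leaves a worst-case one-step prediction error $\gamma\delta$. We study the largest gain $\gamma$ among single-output systems of order $n$ with poles in the closed unit disc. For $n\le\ell\le n^2$ it equals $\big[n\binom{\ell+n}{n}/\binom{\ell}{n}\big]^{1/2}$ within a factor $O(n^2/\ell)$. It falls from $2^n-1$, when $\ell$ is the observability index, to order $\sqrt n$ at $\ell=n^2$. It keeps this order for all longer polynomial windows, and it is bounded exactly when $\ell$ is exponential in $n$. We also give an error bound computable from noisy Page matrices, which tends to the optimal error when a full-rank historical experiment is amplified.

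## I. Introduction

Recorded trajectories can replace a parametric model in prediction and control [2], [3]. The user of such a scheme must choose the number $\ell$ of recent samples that fix the current state. With exact measurements, every $\ell$ from the observability index $l_{\rm o}$ upward gives the same prediction. With noisy measurements, the choice affects how much an output constraint must be tightened.

Guo, Jiang, Jones and Ferrari-Trecate [1] bound the prediction error under entrywise bounded noise and build a robust controller on this bound. They treat one output at a time and require $\ell=l_{\rm o}$, which gives their data matrix full row rank. In their example, one additional past sample raises the error from $1.8\times10^{-2}$ to $1.4\times10^{4}$. This raises two questions. What is lost by using the shortest window? How long must the window be to recover the loss?

Recent perturbation bounds [4], [5] concern a given system and a given window. Work on online learning bounds the regret of autoregressive predictors [6] or the number of filters needed [7]. These results do not determine the best noise gain as a function of order and window length.

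The closest results come from approximation theory, because the dual of our problem is Turán's first power sum problem over a long range of exponents [8], [9, Ch. 5]. The best general upper bound known to us comes from multiplying $n$ polynomials of Halász [10], in the optimal form of Lachance, Saff and Varga [11]. It is
$$\sqrt\ell\,\exp\big((\pi^2/8+o(1))\,n^2/\ell\big)\qquad(\ell/n\to\infty),$$
which is $O(n)$ at $\ell=n^2$. Kós [12] and Erdélyi [13] use this approach for exponential sums.

Two kinds of lower bound are known. Small power sums give $\sqrt{n/\ln\ell}$ [14], and order $\sqrt n$ for polynomial $\ell$ [15]. A multiple pole at $1$ gives $\exp(cn^2/\ell)$ [16]. These leave a gap in both the prefactor and the exponent. For unlimited windows, the problem is related to Schäffer's inequality [17], [18] and to the reduced length of a polynomial [19], neither of which restricts the degree.

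Our contributions are as follows.

- For systems with poles in the closed unit disc, we replace the prefactor $\sqrt\ell$ by $\sqrt n$ and the constant $\pi^2/8$ by $1/2$, and show that both are optimal. The worst gain is
$$\sqrt n\,\exp\big((\tfrac12+o(1))\,n^2/\ell\big)\qquad\text{when } \ell/n\to\infty\text{ and }\ell/n^2\to0.$$
- For the same class, the worst gain has order $\sqrt n$ for $n^2\le\ell\le n^B$ with $B$ fixed. For longer windows, up to $e^n$, we determine it within a factor $O(\sqrt{\ln n})$.
- We show how to use a long window with a guaranteed error bound, while inverting only the full-rank data matrix of [1].

Section II defines the gain. Section III bounds it from above. Section IV proves lower bounds and treats long windows. Section V covers noisy historical data and other extensions, and Section VI gives an example.

*Notations:* Norms of polynomials are norms of their coefficient vectors, and $\|\cdot\|=\|\cdot\|_2$. The forward shift is $\sigma$, and $H^\dagger$ is the pseudoinverse of $H$. Normalized arc length on a circle is $dm$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

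## II. Preliminaries and Problem Formulation

### A. Preliminaries: predictors and polynomial multiples

A minimal multi-input single-output (MISO) system of order $n\ge1$ has $l_{\rm o}=n$. Its trajectories are the solutions of
$$q(\sigma)y=b(\sigma)u,\tag{1}$$
where $q$ is real and monic of degree $n$, and $b$ is a row of polynomials of degree at most $n$. Every such $q$ occurs. Its zeros $\lambda_1,\dots,\lambda_n$ are the poles. A *free response* is a solution of $q(\sigma)f=0$.

Every monic multiple of $q$ of degree $\ell\ge n$,
$$r(z)=h(z)q(z)=z^\ell-\sum_{t=1}^{\ell}a_tz^{\ell-t},\tag{2}$$
gives an exact prediction formula
$$y_\ell=\sum_{t=1}^{\ell}a_ty_{\ell-t}+\big(h(\sigma)b(\sigma)u\big)_0.\tag{3}$$

**Definition 1.** With minima over all multiples (2), let
$$\gamma_\ell(q)=\min\|r\|_1-1,\qquad S_\ell(q)=\min\|r\|^2.$$
We call $\gamma_\ell(q)$ the *noise gain*.

Both quantities are nonincreasing in $\ell$, since $r$ can be multiplied by $z$.

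### B. Problem formulation: the unavoidable prediction error

As in [1], a recent trajectory starts from an unknown, unrestricted state. We are given $u_0,\dots,u_\ell$ and measurements $\hat y_t=y_t+w_t$ with $|w_t|\le\delta$ for $0\le t<\ell$. The next lemma is a standard optimal recovery argument [20].

**Lemma 2.** *Among all predictors of $y_\ell$, including nonlinear ones that know (1), the least worst-case error is $\delta\gamma_\ell(q)$. Moreover,*
$$\gamma_\ell(q)=\max\{f_\ell:\ q(\sigma)f=0,\ |f_t|\le1\text{ for }0\le t<\ell\}.\tag{4}$$

*Proof.* Let $v_t\in\mathbb R^n$ be the coefficient vector of $z^t$ modulo $q$. The vectors $a$ in (2) are the solutions of $v_\ell=\sum_ta_tv_{\ell-t}$. The free responses are the sequences $f_t=\xi^\top v_t$. Linear programming duality gives (4).

Inserting $\hat y$ into (3) causes an error of at most $\delta\|a\|_1$. Conversely, let $f$ attain (4). With zero input, both $\delta f$ and $-\delta f$ can produce the measurements $\hat y=0$. Any prediction misses one of them by at least $\delta f_\ell$. ∎

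No historical experiment can therefore remove this error. Let $\mathcal Q_n$ be the set of real monic polynomials of degree $n$ with all zeros in the closed unit disc. **Our aim is to determine**
$$\Gamma(n,\ell)=\sup_{q\in\mathcal Q_n}\gamma_\ell(q).$$

For $\ell=n$, the only multiple is $q$ itself. Its coefficients are bounded by binomial coefficients, so $\Gamma(n,n)=2^n-1$, attained by $(z-1)^n$. Also $\gamma_\ell(q)\ge1$ whenever $q(1)=0$, and hence $\Gamma\ge1$.

The answer involves the quantities
$$K=\frac{n^2}{\ell},\qquad E(n,\ell)=\frac{\binom{\ell+n}{n}}{\binom{\ell}{n}}=\prod_{i=1}^n\Big(1+\frac{2i-1}{\ell+1-i}\Big).\tag{5}$$
The product gives $E\ge1+K$. It also gives $\ln E\le2K$ for $\ell\ge2n$, while $E\le4^n$ always. Since $\ln E=2\sum_{i=1}^n\operatorname{artanh}\frac{2i-1}{2\ell+1}$, we obtain
$$\tfrac23K\le\ln E\le3K,\qquad \ln E=(1+o(1))K\ \text{ as }\ell/n\to\infty.\tag{6}$$

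## III. Prediction with Small Noise Gain for MISO Systems

We first construct multiples with small Euclidean norm. A determinant argument then converts this into a bound on the noise gain.

### A. An averaged prediction scheme

For positive integers $t_1,\dots,t_n$ with sum at most $\ell$, the polynomial
$$z^{\ell-t_1-\dots-t_n}\prod_{i=1}^n(z^{t_i}-\lambda_i^{t_i})$$
is a monic multiple of $q$ of degree $\ell$. Let $r_\ell$ be the average of these $\binom\ell n$ polynomials. It is symmetric in the poles and therefore real.

**Lemma 3.** *For $q\in\mathcal Q_n$ and $0<s<1$,*
$$\sum_{j\ge n}\binom jn^2\|r_j\|^2s^j\ \le\ \binom{2n}{n}\frac{s^n}{(1-s)^{2n+1}}\ =\ \sum_{j\ge n}\binom jn^2E(n,j)\,s^j.\tag{7}$$

*Proof.* Consider
$$F(x,y)=\frac1{1-x}\prod_{i=1}^n\Big(\frac1{1-x}-\frac1{1-\lambda_iy}\Big).$$
The $i$-th factor of the product is $\sum_{t\ge1}(x^t-\lambda_i^ty^t)$. Thus the homogeneous part of $F$ of degree $j$ is $\binom jn y^jr_j(x/y)$. Put $\rho=\sqrt s$. By Parseval's identity, the left side of (7) is the mean of $|F|^2$ over $|x|=|y|=\rho$.

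The Möbius map $\omega(x)=(x-\rho^2)/(\rho(1-x))$ sends the disc $|x|\le\rho$ onto the closed unit disc. It satisfies
$$\frac1{1-x}=\frac{1+\rho\,\omega(x)}{1-s},\qquad dm(\omega)=\frac{1-s}{|1-x|^2}\,dm(x)\quad\text{on }|x|=\rho.$$
Fix $y$ with $|y|=\rho$ and set $\omega_i=\omega(\lambda_iy)$, so that $|\omega_i|\le1$. Then
$$\int_{|x|=\rho}|F|^2\,dm(x)=\frac{s^n}{(1-s)^{2n+1}}\int_{|\omega|=1}\prod_{i=1}^n|\omega-\omega_i|^2\,dm(\omega).$$
The last integral is the squared coefficient norm of $\prod_i(\omega-\omega_i)$. It is at most $\sum_k\binom nk^2=\binom{2n}n$. Averaging over $y$ proves the inequality.

The equality follows from $\binom jn^2E(n,j)=\binom{2n}n\binom{j+n}{2n}$ and the binomial series. ∎

Because $S_\ell$ is monotone, this bound on an average over windows gives a bound for each window.

**Proposition 4.** *For $q\in\mathcal Q_n$ and $\ell\ge n$,*
$$S_\ell(q)\le C\max\{1,n^{3/2}/\ell\}\,E(n,\ell).$$

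The proof is in Appendix A.

### B. From the Euclidean norm to the noise gain

The Cauchy–Schwarz inequality gives $\gamma_\ell^2\le\ell S_\ell$. The next lemma replaces the factor $\ell$ by a multiple of $n$, at the cost of about $n\ln\ell$ samples. Its rank-one update is the familiar step for computing D-optimal designs [21].

**Lemma 5.** *For every real monic $q$ of degree $n$ and all integers $d\ge1$ and $\ell\ge n+d$,*
$$\gamma_\ell(q)^2\le e\,n\,\ell^{n/d}\,S_{\ell-d}(q).$$

*Proof.* Take $v_t$ as in Lemma 2. For $j\ge n$, the matrix $G_j=\sum_{t<j}v_tv_t^\top$ is positive definite, because $v_0,\dots,v_{n-1}$ is the standard basis. The least-norm formula gives
$$S_j=1+v_j^\top G_j^{-1}v_j=\det G_{j+1}/\det G_j.\tag{8}$$
Let $V_j$ be the maximum of $\det\sum_{t<j}\pi_tv_tv_t^\top$ over probability vectors $\pi$. The uniform choice of $\pi$ and the bound $\pi_t\le1$ give
$$j^{-n}\det G_j\le V_j\le\det G_j.\tag{9}$$

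Let $W=\sum_{t<j}\pi_tv_tv_t^\top$ attain $V_j$, and put $\tau=v_j^\top W^{-1}v_j$. We have $v_j=\sum_t\pi_t(v_t^\top W^{-1}v_j)v_t$, so
$$\gamma_j^2\le\Big(\sum_t\pi_t|v_t^\top W^{-1}v_j|\Big)^2\le\sum_t\pi_t(v_t^\top W^{-1}v_j)^2=\tau.$$
Giving weight $1/n$ to $v_j$ shows that
$$V_{j+1}\ge\det\big((1-\tfrac1n)W+\tfrac1nv_jv_j^\top\big)=(1-\tfrac1n)^{n-1}\big(1-\tfrac1n+\tfrac\tau n\big)V_j\ge\frac{\gamma_j^2}{en}V_j.$$
Multiply these inequalities for $j=\ell-d,\dots,\ell-1$. By monotonicity, (8) and (9),
$$\Big(\frac{\gamma_\ell^2}{en}\Big)^d\le\frac{V_\ell}{V_{\ell-d}}\le\ell^n\frac{\det G_\ell}{\det G_{\ell-d}}\le\ell^nS_{\ell-d}^{\,d}.\qquad∎$$

The upper bound also covers unstable systems, through the Mahler measure $M(q)=\prod_i\max\{1,|\lambda_i|\}$.

**Theorem 6.** *For every real monic $q$ of degree $n$,*
$$\gamma_\ell(q)\le C\,M(q)\,K\sqrt{nE(n,\ell)}\quad(n\le\ell\le n^2),\qquad \gamma_\ell(q)\le C\,M(q)\sqrt n\quad(\ell\ge n^2).$$

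*Proof.* Replace each zero $\lambda$ outside the unit disc by $1/\bar\lambda$, obtaining $\tilde q\in\mathcal Q_n$. On the unit circle $|q|=M|\tilde q|$. Since $\|hq\|^2=\int|h|^2|q|^2dm$, we have $S_j(q)=M^2S_j(\tilde q)$.

Let $n\le\ell\le n^2$. Cauchy–Schwarz and Proposition 4 give
$$\gamma_\ell^2\le\ell S_\ell\le CM^2nE(n,\ell)\max\{\ell/n,\sqrt n\}.$$
This suffices when $n$ is below any fixed constant. It also suffices when $\ell\le n^{5/3}$, since the maximum is then at most $n^{2/3}\le K^2$.

Now let $n$ be large and $\ell>n^{5/3}$. Set $d=\lceil n\ln\ell\rceil\le2n\ln n+1$. Then $\ell-d\ge\max\{\ell/2,n^{3/2},2n\}$. From $E(n,j-1)/E(n,j)=(1-n^2/j^2)^{-1}$ we obtain
$$E(n,\ell-d)\le E(n,\ell)\exp(8dn^2/\ell^2)\le CE(n,\ell).$$
Lemma 5 and Proposition 4 yield $\gamma_\ell^2\le e^2nS_{\ell-d}\le CM^2nE(n,\ell)$.

For $\ell\ge n^2$, use $\gamma_\ell\le\gamma_{n^2}$ and (6). ∎

## IV. Optimality of the Bound and the Required Window Length

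We combine two obstructions. A multiple pole at $1$ forces some coefficient of the predictor to be large. Suitably spread poles on the unit circle force the sum of the absolute coefficients to be much larger than any one of them.

**Lemma 7.** *For $1\le j\le\ell$ there is a real polynomial $P_j$ of degree less than $j$ with*
$$P_j(0)=1,\qquad\sum_{t=1}^\ell P_j(t)^2=\frac1{E(j,\ell)-1}.$$

This follows from classical formulas, as shown in Appendix B. The next construction is due to Andersson [15].

**Lemma 8.** *For every prime $p$ and integer $k\ge2$ there are $z_1,\dots,z_p$ of modulus one such that $g(t)=p^{-1}\sum_iz_i^t$ satisfies*
$$|g(t)|\le(k-1)/\sqrt p\qquad\text{for }1\le|t|\le p^k-2.$$

*Proof.* Let $\mathbb F_{p^k}=\mathbb F_p(\xi)$. Katz's theorem [22] states that $|\sum_{x\in\mathbb F_p}\psi(\xi-x)|\le(k-1)\sqrt p$ for every nontrivial character $\psi$ of $\mathbb F_{p^k}^\times$. Choose a character $\chi$ of order $p^k-1$. Take the points $\chi(\xi-x)$, $x\in\mathbb F_p$, and apply the theorem to $\psi=\chi^t$. ∎

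**Theorem 9.** *For $n\le\ell\le n^2$ and $K=n^2/\ell$,*
$$\frac cK\sqrt{nE(n,\ell)}\ \le\ \Gamma(n,\ell)\ \le\ CK\sqrt{nE(n,\ell)}.$$

*Proof.* The upper bound is Theorem 6. For the lower bound, we may assume that $n$ is large, because $\Gamma\ge1$.

If $(z-1)^j$ divides the polynomial $r$ in (2), then $r(\sigma)$ annihilates polynomial sequences of degree less than $j$. Hence
$$P(0)=\sum_{t=1}^\ell a_tP(t)\qquad\text{whenever }\deg P<j.\tag{10}$$

Suppose first that $\ell\le n^{3/2}$, and take $q=(z-1)^n$. Applying (10) to $P_n$ and using $E\ge2$ gives
$$\|a\|_1\ge\|a\|\ge\sqrt{E(n,\ell)-1}\ge\sqrt{E(n,\ell)/2}.$$
This is enough, since $\sqrt n/K\le1$.

Suppose next that $\ell>n^{3/2}$. By Bertrand's postulate, there is a prime $p$ with
$$\frac{\ell}{12n}\le p\le\frac{\ell}{6n}.$$
Then $3p\le n/2$, and $p^5-2\ge\ell$ for large $n$. Take the points of Lemma 8 with $k=5$, and set
$$q(z)=(z-1)^{n-2p}\prod_{i=1}^p(z-z_i)(z-\bar z_i)\in\mathcal Q_n.$$
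Let $r$ be any multiple (2) of $q$. Apply (10) to $P=P_{n-3p}P_p$ and use Cauchy–Schwarz to get
$$\|a\|_\infty^2\ge\big(E(n-3p,\ell)-1\big)\big(E(p,\ell)-1\big).$$

Each factor in (5) is at most $1+4n/\ell$, so $E(n-3p,\ell)\ge e^{-2}E(n,\ell)$. The bound $E(j,\ell)\ge1+j^2/\ell$ gives $E(n-3p,\ell)\ge5/4$ and $E(p,\ell)-1\ge1/(144K)$. Therefore
$$\|r\|_\infty\ge c\sqrt{E(n,\ell)/K}.\tag{11}$$

Write $r(z)=\sum_t\alpha_tz^t$. For each $0\le j\le\ell$,
$$0=\frac1p\sum_iz_i^{-j}r(z_i)=\alpha_j+\sum_{t\ne j}\alpha_t\,g(t-j).$$
Thus $\|r\|_1\ge\frac{\sqrt p}4\|r\|_\infty$. Since $p\ge n/(12K)$, (11) gives $\|r\|_1\ge c\sqrt{nE(n,\ell)}/K$. Finally, $r(1)=0$ implies $\|r\|_1\ge2$, so $\|r\|_1-1\ge\|r\|_1/2$. ∎

Beyond $\ell=n^2$ the improvement is very slow. The upper bound below combines Theorem 6 with the standard device of taking powers, used for matrix ranks by Alon [23].

**Theorem 10.** *For $n\ge2$ and $\ell\ge n^2$,*
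$$\Gamma(n,\ell)\ge c\max\Big\{\frac{\sqrt n\,\ln n}{\ln\ell},\ \sqrt{\frac n{\ln\ell}}\Big\}.$$
*If also $\ell\le e^n$, then*
$$\Gamma(n,\ell)\le C\sqrt{\frac n{\ln\ell}\,\ln\frac{en}{\ln\ell}}.$$

*Proof.* Given $p\le n/2$ points $z_i$ on the unit circle, take $q=z^{n-2p}\prod_i(z-z_i)(z-\bar z_i)$. Every multiple (2) satisfies $1=\sum_ta_tz_i^{-t}$. Averaging over $i$ and taking real parts gives
$$\gamma_\ell(q)^{-1}\le\max_{1\le t\le\ell}\Big|\frac1p\sum_i\operatorname{Re}z_i^t\Big|.\tag{12}$$

For $n\ge4$, use Lemma 8 with a prime $p\in[n/4,n/2]$ and $k=\lceil\ln(\ell+2)/\ln p\rceil$. This proves the first lower bound. For $n<4$ it follows from $\Gamma\ge1$.

For the second, follow [14] and choose $p=\lfloor n/2\rfloor$ independent uniform points. By Hoeffding's inequality, the right side of (12) exceeds $\eta$ with probability at most $2\ell e^{-p\eta^2/2}$. This probability is less than one for $\eta^2=2\ln(4\ell)/p$.

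For the upper bound, let $f$ attain (4) for some $q\in\mathcal Q_n$. Write $f_t=\xi^\top A^tv$, where $A$ is the companion matrix of $q$. The sequence $f_t^k$ is generated by $A^{\otimes k}$ restricted to the symmetric tensors. This real map has dimension $N=\binom{n+k-1}k$, and its eigenvalues lie in the closed unit disc. By (4) and Theorem 6,
$$\Gamma(n,\ell)^k\le\Gamma(N,\ell)\le C\sqrt N\qquad\text{if }\ell\ge N^2.$$
For $k\le n$ we have $N\le(2en/k)^k$. Consequently,
$$\Gamma(n,\ell)\le C\sqrt{n/k}\qquad\text{if }\ 2k\ln(2en/k)\le\ln\ell.\tag{13}$$

Put $x=\ln(en/\ln\ell)\ge1$ and $\kappa=\ln\ell/(8x)\le n$. Then
$$2\kappa\ln(2en/\kappa)=2\kappa\big(x+\ln(16x)\big)\le8\kappa x=\ln\ell.$$
The function $k\ln(2en/k)$ increases on $(0,n]$. If $\kappa\ge1$, apply (13) with $k=\lfloor\kappa\rfloor$. If $\kappa<1$, use $\Gamma\le C\sqrt n$. In both cases $\Gamma\le C\sqrt{n/\kappa}$. ∎

**Corollary 11.** *Let $n\to\infty$, with $\ell=\ell(n)\ge n$.*

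1. *If $G\to\infty$ and $\ln G=o(n)$, the shortest window with $\Gamma(n,\ell)\le G\sqrt n$ has length $(1+o(1))\,n^2/(2\ln G)$.*
2. *$\Gamma(n,\ell)=O(\sqrt n)$ if and only if $\ell=\Omega(n^2)$.*
3. *If $n^2\le\ell\le n^B$, then $c\sqrt n/B\le\Gamma(n,\ell)\le C\sqrt n$.*
4. *$\Gamma(n,\ell)=O(1)$ if and only if $\ln\ell=\Omega(n)$.*

*Proof.* For $\ell\le n^2$, Theorem 9 gives $\ln(\Gamma/\sqrt n)=\frac12\ln E+O(1+\ln K)$. Together with (6) and monotonicity in $\ell$, this proves 1 and 2. Theorems 6 and 10, with monotonicity, give 3 and 4. ∎

**Remark 12.** The lower bounds also hold for strictly stable systems. Multiplying all poles by $\rho\in(0,1)$ replaces $a_t$ by $\rho^ta_t$ in (2). For $\rho=1-1/(2\ell)$, the gain decreases by at most a factor of two.

## V. Extensions

### A. Extension to noisy historical data

Assume that $n$ is known. As in [1], arrange historical data, with output noise bounded by $\delta$, in Page matrices of depth $n+1$ with $l_{\rm h}$ columns. The columns are nonoverlapping segments of the record. Let
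$$\widehat H=\operatorname{col}(U_{\rm p},\widehat Y_{\rm p},U_{\rm f})$$
contain the first $n$ inputs, the first $n$ outputs and the last input of each segment. Let $\widehat Y_{\rm f}$ contain the last output.

With the same ordering, write (1) as $y_{t+n}=\theta\phi_t$, where
$$\phi_t=\operatorname{col}(u_t,\dots,u_{t+n-1},y_t,\dots,y_{t+n-1},u_{t+n}).$$
Let $\hat\phi_t$ be the measured version of $\phi_t$ on the recent trajectory. Put $\hat\theta=\widehat Y_{\rm f}\widehat H^\dagger$, and let $\hat q$ be the corresponding monic denominator. For a monic $h$ of degree $\ell-n$, define the prediction $\hat y_\ell$ by
$$\sum_{t=0}^{\ell-n}h_t(\hat y_{t+n}-\hat\theta\hat\phi_t)=0.\tag{14}$$

**Proposition 13.** *Suppose that $\widehat H$ has full row rank and $\beta:=\delta\sqrt{l_{\rm h}}/\sigma_{\min}(\widehat H)<1/\sqrt n$. Set $\varepsilon=\beta\|\hat q\|_1/(1-\beta\sqrt n)$. Then*
$$|\hat y_\ell-y_\ell|\le\mathcal E(h):=\delta(\|h\hat q\|_1-1)+\varepsilon\Big(\Big\|\sum_th_t\hat\phi_t\Big\|+\delta\sqrt n\,\|h\|_1\Big).$$
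*The bound is convex in $h$. If $h^*q$ attains $\gamma_\ell(q)$, then*
$$\min_h\mathcal E(h)\le\delta\gamma_\ell(q)+\varepsilon\Big(\Big\|\sum_th^*_t\hat\phi_t\Big\|+2\delta\sqrt n\,\|h^*\|_1\Big).$$

*Proof.* The entries of $\widehat Y_{\rm f}-\theta\widehat H$ are bounded by $\delta\|q\|_1$. Since $\hat\theta-\theta=(\widehat Y_{\rm f}-\theta\widehat H)\widehat H^\dagger$,
$$\|\hat\theta-\theta\|\le\beta\|q\|_1\le\beta\big(\|\hat q\|_1+\sqrt n\,\|\hat\theta-\theta\|\big).$$
Hence $\|\hat\theta-\theta\|\le\varepsilon$.

With $w_\ell=\hat y_\ell-y_\ell$, equation (14) becomes
$$\big((h\hat q)(\sigma)w\big)_0=(\hat\theta-\theta)\sum_th_t\phi_t.$$
The polynomial $h\hat q$ is monic and $\|\hat\phi_t-\phi_t\|\le\delta\sqrt n$, which proves the first bound. Up to a constant, $\mathcal E$ is a sum of norms of linear functions of $h$, so it is convex. The last claim follows from $\|h^*(\hat q-q)\|_1\le\sqrt n\,\varepsilon\|h^*\|_1$. ∎

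For $\widehat H$ of full row rank, the condition $\delta<\sigma_{\min}(\widehat H)/(2l_{\rm h})$ of [1] implies $\beta\sqrt n<1/2$, because $l_{\rm h}\ge n$.

Suppose that the historical experiment starts at rest and its noiseless matrix has full row rank. Scaling its input by $\alpha\to\infty$ gives $\varepsilon=O(1/\alpha)$. For fixed recent data, $\min_h\mathcal E(h)$ then tends to $\delta\gamma_\ell(q)$. The upper estimate is Proposition 13. The lower estimate holds because $\mathcal E(h)$ is no smaller than its value at zero recent data, which is at least $\delta\gamma_\ell(q)$ by the proof of Lemma 2. The required amplification depends on the system and on $\ell$.

### B. Extensions to longer horizons and MIMO systems

Let $\delta\Gamma_j(n,\ell)$ be the least worst-case error in predicting $y_{\ell-1+j}$ from $\hat y_0,\dots,\hat y_{\ell-1}$ and all inputs, maximized over $\mathcal Q_n$.

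**Proposition 14.** *If $\ell\ge jn$, then*
$$\Gamma(n,\ell+j-1)\le\Gamma_j(n,\ell)\le\Gamma(n,\lceil\ell/j\rceil).$$

*Proof.* Revealing the $j-1$ intermediate measurements cannot increase the optimal error, which gives the first inequality.

For the second, let $k=\lceil\ell/j\rceil$, and let $r$ be a monic multiple of $\prod_i(z-\lambda_i^j)$ of degree $k$. Then $z^{\ell-1+j-jk}r(z^j)$ is a monic multiple of $q$ of degree $\ell-1+j$. Its other terms have degree at most $\ell-1$, so it gives a predictor with error at most $\delta(\|r\|_1-1)$. ∎

For systems in $\mathcal Q_n$, a window of $l_{\rm f}n^2$ samples thus gives error at most $C\delta\sqrt n$ at every step of a horizon $l_{\rm f}$.

For a multi-output system of order $n$, each output satisfies (1) with $q$ equal to the characteristic polynomial of the state matrix. The upper bounds therefore hold when the outputs are predicted separately, as in [1]. Joint prediction has the same worst case over this class, since all outputs and their noises may coincide.

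### C. Extension to energy-bounded noise

If $\|w\|\le\delta$, the argument of Lemma 2 gives the optimal error $\delta\sqrt{S_\ell(q)-1}$. Lemma 3 determines its leading constant for long windows.

**Proposition 15.** *Let $\Lambda_n=\limsup_{\ell\to\infty}\ \ell\sup_{q\in\mathcal Q_n}(S_\ell(q)-1)$. Then*
$$n^2\le\Lambda_n\le(1+o(1))\,n^2\qquad(n\to\infty).$$
*The same holds when complex coefficients are allowed. Consequently, uniformly over all $f(x)=\sum_{i=1}^nb_ie^{\mu_ix}$ with $\operatorname{Re}\mu_i\ge0$,*
$$|f(0)|\le(1+o(1))\,n\,\|f\|_{L^2[0,1]}.$$

The proof is in Appendix C. The earlier constants known to us are $2n$ [12] and, for imaginary exponents, $\pi n/2$ [13]. No constant below $n$ is possible: polynomials of degree less than $n$ are limits of such sums, and their Legendre kernel at $0$ equals $\sum_{i<n}(2i+1)=n^2$.

## VI. An Illustrative Example

The third-order system of [1, Sec. VI-A] has poles $0.99$ and $0.99(0.6\pm\sqrt{0.03})$. At the window $\ell=l_{\rm o}=3$ used there,
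$$\gamma_3=\prod_i(1+\lambda_i)-1\approx4.00.$$
The multiple $\prod_i(z^{10}-\lambda_i^{10})$ shows that
$$\gamma_{30}\le\prod_i(1+\lambda_i^{10})-1<1.04.$$

With three past samples, the next output can remain uncertain over an interval of length about $8\delta$, whatever the historical data. With thirty samples and an exact model, an interval of length $2.08\delta$ always suffices.

## VII. Conclusion

For systems of order $n$ with poles in the closed unit disc, a past window equal to the single-output observability index can amplify bounded noise by $2^n-1$. A window of order $n^2$ is necessary and sufficient to reduce the worst gain to order $\sqrt n$, and no polynomial window improves this order. A bounded gain requires an exponential window.

Two gaps remain. Theorem 9 leaves a power of $n^2/\ell$ undetermined. For superpolynomial but subexponential windows, the bounds of Theorem 10 can differ by a factor of order $\sqrt{\ln n}$.

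## Appendix

### A. Proof of Proposition 4

For $\ell=n$ we have $S_n=\|q\|^2\le\binom{2n}n=E(n,n)$. Let $\ell>n$, and set
$$s=\frac{\ell-n}{\ell+n},\qquad m_j=\binom jn^2s^j,\qquad D=\frac\ell{\sqrt n}\ge1.$$
Let $\pi_j$, $j\ge n$, be the probability distribution proportional to $m_jE(n,j)$, that is, to $\binom{j+n}{2n}s^j$. It is a shifted negative binomial distribution with variance
$$\frac{(2n+1)s}{(1-s)^2}=\frac{(2n+1)(\ell^2-n^2)}{4n^2}\le D^2.$$
Since $\pi_j/\pi_{j-1}=s(j+n)/(j-n)$, the index $\ell$ is a mode. By Chebyshev's inequality, mass at least $3/4$ lies on at most $5D$ integers. Thus $\pi_\ell\ge3/(20D)$.

Lemma 3 and the monotonicity of $S_j$ now give
$$S_\ell\sum_{j=n}^\ell m_j\le\sum_{j\ge n}m_jE(n,j)=\frac{m_\ell E(n,\ell)}{\pi_\ell}\le\frac{20}3D\,m_\ell E(n,\ell).\tag{15}$$
If $\ell<4n$, keep only $j=\ell$ on the left and use $D\le16n^{3/2}/\ell$.

If $\ell\ge4n$, let $d=\lfloor\frac14\min\{\ell^2/n^2,D\}\rfloor\le\ell/4$. For $\ell-d<j\le\ell$ we have $j(\ell-n)\ge\ell^2/2$, and hence
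$$\frac{m_{j-1}}{m_j}=\Big(1-\frac{n^2}{\ell^2}\Big)\Big(1-\frac{n(\ell-j)}{j(\ell-n)}\Big)^2\ge1-\frac{n^2+4nd}{\ell^2}.$$
The choice of $d$ gives $d(n^2+4nd)/\ell^2\le1/2$. Therefore $m_j\ge m_\ell/2$ for $\ell-d\le j\le\ell$. Substituting in (15),
$$S_\ell\le\frac{40D}{3(d+1)}E(n,\ell)\le\frac{160}3\max\{1,n^{3/2}/\ell\}\,E(n,\ell).\qquad∎$$

### B. Proof of Lemma 7

Let $\Delta$ be the forward difference. For $0\le i<\ell$, the discrete Chebyshev polynomial
$$T_i(x)=i!\,\Delta^i\Big[\binom xi\binom{x-\ell}i\Big]$$
has degree $i$. These polynomials are orthogonal on $\{0,\dots,\ell-1\}$, with squared norms [24, §2.8]
$$N_i=\frac{(\ell+i)!}{(2i+1)(\ell-i-1)!}.$$
The bracket vanishes at $x=0,\dots,i-1$, so $T_i(-1)=(-1)^i(\ell+i)!/\ell!$. With $E(0,\ell)=1$,
$$\frac{T_i(-1)^2}{N_i}=\frac{(2i+1)(\ell+i)!(\ell-i-1)!}{\ell!^2}=E(i+1,\ell)-E(i,\ell).$$
The sum over $i<j$ is $E(j,\ell)-1$. By orthogonality,
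$$P_j(t)=\frac1{E(j,\ell)-1}\sum_{i<j}\frac{T_i(-1)T_i(t-1)}{N_i}$$
has the stated properties. ∎

### C. Proof of Proposition 15

By (10) and Lemma 7,
$$S_\ell((z-1)^n)-1\ge E(n,\ell)-1\ge n^2/\ell,$$
which proves the lower bound.

The proof of Lemma 3 applies unchanged to complex polynomials. Fix $\alpha>0$ and put $m_j=\binom jn^2e^{-\alpha j/\ell}$. Subtract $\sum_jm_j$ from both sides of (7). Since $S_j\ge1$ and $S_j$ is nonincreasing,
$$(S_\ell-1)\sum_{j=n}^{\ell}m_j\le\sum_{j\ge n}\binom jn\Big[\binom{j+n}n-\binom jn\Big]e^{-\alpha j/\ell}.$$
The coefficient of the exponential on the right is a polynomial in $j$ with leading term $n^2j^{2n-1}/n!^2$. Letting $\ell\to\infty$ in these Riemann sums gives
$$\Lambda_n\le n^2\,\frac{\int_0^\infty x^{2n-1}e^{-\alpha x}\,dx}{\int_0^1x^{2n}e^{-\alpha x}\,dx}=n^2\,\frac{\alpha}{2n\,\mathbb P(X\le\alpha)},$$
where $X$ is a gamma variable with mean and variance $2n+1$. Take $\alpha=2n+1+n^{2/3}$. By Chebyshev's inequality, the right side is $(1+o(1))n^2$.

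Finally, let $f$ be as in the statement. The sequence $f(1-t/\ell)$ is a free response for the poles $e^{-\mu_i/\ell}$, which lie in the closed unit disc. Formula (3) and Cauchy–Schwarz give
$$|f(0)|^2\le\ell(S_\ell-1)\cdot\frac1\ell\sum_{t=1}^\ell|f(t/\ell)|^2.$$
Letting $\ell\to\infty$ completes the proof. ∎
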